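# A Short Convergence Proof for Federated Learning with Universal Vector Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** UVeQFed, due to Shlezinger, Chen, Eldar, Poor and Cui, compresses the model updates of federated learning (FL) by dithered lattice quantization. Its main guarantee is an explicit $O(1/t)$ bound for smooth, strongly convex objectives and heterogeneous data. We give a short, self-contained proof of this guarantee. Each local gradient step is a contraction, and the average of these steps fixes the optimal model. Jensen's inequality therefore replaces the one-step lemma imported by the original proof. The heterogeneity gap disappears from the bound, and the other coefficients improve. We also settle the exact form of the theorem, whose hypotheses as printed are contradictory. Once the gradient bound is imposed only along the iterates, the statement needs a corrected power of the convexity parameter and, if there is just one local step per round, a factor of $49/48$. We prove that both changes are necessary.

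## I. Introduction

In FL, users train a shared model on their own data, and a server periodically averages their updates [2]. Since the uplink is limited, the updates are often quantized. Shlezinger *et al.* [1] proposed doing so with subtractive dithered lattice quantization [3], [4]. Their main result [1, Thm. 3] states that local stochastic gradient descent (SGD) then retains its $O(1/t)$ rate.

The proof in [1] follows Stich [5] and Li *et al.* [6]. Its central inequality is quoted from [6, Lem. 1], where it is obtained by expanding a squared distance and estimating the cross terms through function values. A recent analysis of quantized FL still imports a lemma of this type [7]. Refinements for unquantized FL give better dependence on the number of users, or weaker gradient assumptions, with other step sizes [8], [9]. A second line of work treats an entire round as a contraction [10]–[13]. The fixed point of a round is in general not the optimum and moves with the step size, so its bias needs a separate analysis.

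Here, we apply contraction to a single step, comparing each user's step with the one that user would take from the optimum. This leads directly to a scalar recursion, which is solved in one line. No auxiliary fixed point is introduced, and function values enter only in converting the final distance bound. The two classical facts we use, on dithering and on gradient steps, are proved in a few lines each.

Section II describes the model and the claim of [1]. Section III states and discusses our results, and Section IV concludes. All proofs appear in the appendix.

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $\mathbb E$ denotes expectation. Sums over $k$ run from $1$ to $K$. References to statements in [1] are to its arXiv version.

## II. System Model

We recall the training procedure in Section II-A and the quantizer in Section II-B. The claim to be proved is formulated in Section II-C.

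### A. Federated Learning

User $k$ has an objective $F_k:\mathbb R^m\to\mathbb R$, the average of finitely many differentiable sample losses $F_k^i$. The goal is to find the minimizer $\mathbf w^{\rm o}$ of $F=\sum_k\alpha_kF_k$, where $\alpha_k\ge0$ and $\sum_k\alpha_k=1$.

All users start from a fixed $\mathbf w_0$. At time $t$, user $k$ holds $\mathbf w_t^{(k)}$, draws a uniform sample index $i$, and moves by $-\eta_t\mathbf g_t^{(k)}$, where $\mathbf g_t^{(k)}=\nabla F_k^i(\mathbf w_t^{(k)})$. A round consists of $\tau\ge1$ such steps. In the round beginning at a multiple $s$ of $\tau$, the user's update is

$$\mathbf h_{s+\tau}^{(k)}=-\sum_{j=s}^{s+\tau-1}\eta_j\mathbf g_j^{(k)}.$$

The server decodes it with an error $\boldsymbol\epsilon_{s+\tau}^{(k)}$ and resets every local model to $\mathbf w_s+\sum_k\alpha_k(\mathbf h_{s+\tau}^{(k)}+\boldsymbol\epsilon_{s+\tau}^{(k)})$.

As in [5], we write $\mathbf w_t=\sum_k\alpha_k\mathbf w_t^{(k)}$ for every $t$. This is the server's model when $\tau$ divides $t$. At other times we set $\boldsymbol\epsilon_t^{(k)}=\mathbf 0$, so that for all $t$

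$$\mathbf w_{t+1}=\sum_k\alpha_k\big(\mathbf w_t^{(k)}-\eta_t\mathbf g_t^{(k)}+\boldsymbol\epsilon_{t+1}^{(k)}\big).\tag{1}$$

### B. Quantization Scheme

Let $\mathcal L\subset\mathbb R^L$ be a full-rank lattice with nearest-point map $Q_{\mathcal L}$ and Voronoi cell $\mathcal P_0$ about the origin. Let $\bar\sigma_{\mathcal L}^2$ be the mean of $\|\mathbf x\|^2$ over $\mathcal P_0$, and fix $\zeta>0$.

A nonzero update $\mathbf h$ is divided by $\zeta\|\mathbf h\|$ and cut into $M=m/L$ blocks. Each block $\mathbf x$ is decoded as $Q_{\mathcal L}(\mathbf x+\mathbf z)-\mathbf z$, where the dither $\mathbf z$ is uniform on $\mathcal P_0$ and known to both sides. The server then undoes the scaling. A zero update is decoded as zero. As in [1], the scale and the lattice points are taken to arrive without error. All dithers and sample indices are mutually independent.

### C. Problem Formulation

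The assumptions are as follows, for every $k$ and all $\mathbf x,\mathbf y\in\mathbb R^m$, with $\rho_c>0$:

- **AS1.** $\mathbb E\|\mathbf g_t^{(k)}\|^2\le\xi_k^2$ for all $t$.
- **AS2.** $F_k(\mathbf x)-F_k(\mathbf y)-(\mathbf x-\mathbf y)^T\nabla F_k(\mathbf y)\le\frac{\rho_s}{2}\|\mathbf x-\mathbf y\|^2$.
- **AS3.** $F_k(\mathbf x)-F_k(\mathbf y)-(\mathbf x-\mathbf y)^T\nabla F_k(\mathbf y)\ge\frac{\rho_c}{2}\|\mathbf x-\mathbf y\|^2$.

In [1], the moment bound is assumed at every point of $\mathbb R^m$. That implies AS1, but it contradicts AS3, since a strongly convex function has unbounded gradient [14]. Read literally, the theorem is thus vacuously true. We use the weaker hypothesis AS1, as in [6], and never appeal to this contradiction.

The step size is that of [1]:

$$\eta_t=\frac{\tau}{\rho_c(t+\gamma)},\qquad\gamma=\tau\max\Big(1,\frac{4\rho_s}{\rho_c}\Big).\tag{2}$$

Since $\rho_s\ge\rho_c$, we have $\gamma\ge4\tau$ and $\eta_t\rho_s\le1/4$. Define

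$$q=M\zeta^2\bar\sigma_{\mathcal L}^2,\qquad S_1=\sum_k\alpha_k\xi_k^2,\qquad S_2=\sum_k\alpha_k^2\xi_k^2,$$

and let $\psi=F(\mathbf w^{\rm o})-\sum_k\alpha_k\min F_k\ge0$ be the heterogeneity gap. The bound of [1, Thm. 3] has the form

$$\mathbb EF(\mathbf w_t)-F(\mathbf w^{\rm o})\le\frac{\rho_s\,\nu_p}{2(t+\gamma)},\qquad\nu_p=\max\Big(\frac{\rho_c^2+\tau^2b}{\tau\rho_c^{\,p}},\ \gamma\|\mathbf w_0-\mathbf w^{\rm o}\|^2\Big),\tag{3}$$

where

$$b=(1+4q\tau^2)S_2+6\rho_s\psi+8(\tau-1)^2S_1.$$

It is printed with $p=1$. However, [1, App. C] obtains the constant by substituting $\beta=\tau/\rho_c$ into $(1+\beta^2b)/(\beta\rho_c)$, which gives $p=2$. We treat both versions.

## III. Performance Analysis

Section III-A records the one property of the quantizer that we need. Section III-B gives the convergence bound, and Section III-C relates its proof to earlier ones.

### A. Quantization Error Bound

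The following consequence of the classical theory of dithering [3], [4] corresponds to [1, Thm. 1].

**Theorem 1.** *For every fixed update $\mathbf h$, the decoding error satisfies $\mathbb E\boldsymbol\epsilon=\mathbf 0$ and $\mathbb E\|\boldsymbol\epsilon\|^2=q\|\mathbf h\|^2$.*

*Proof:* See Appendix A.

Our convergence proof uses only the zero mean and the upper bound on the second moment. It therefore covers every independently randomized quantizer with these properties, which is the class considered in [15].

### B. FL Convergence Analysis

Our main result is the following.

**Theorem 2.** *Under AS1–AS3, with step size (2), for all $\tau\ge1$ and $t\ge0$,*

$$\mathbb EF(\mathbf w_t)-F(\mathbf w^{\rm o})\le\frac{\rho_s}{2(t+\gamma-1)}\max\Big(\frac{\tau b_0}{\rho_c^2},\ (\gamma-1)\|\mathbf w_0-\mathbf w^{\rm o}\|^2\Big),\tag{4}$$

*where $b_0=(1+2q\tau^2)S_2+2(\tau-1)^2S_1$.*

*Proof:* See Appendix B.

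Compared with $b$, the constant $b_0$ has no heterogeneity term, half the quantization term, and a quarter of the local drift term. The theorem of [1] is recovered as follows.

**Corollary 1.** *In the setting of Theorem 2, (3) holds with $p=2$ for every $\tau\ge2$. For $\tau=1$, it holds with its right-hand side multiplied by $49/48$. If $\rho_c\ge1$, both statements also hold with $p=1$.*

*Proof:* See Appendix C.

No proof can avoid these two departures from the printed bound.

**Proposition 1.** *Over instances satisfying AS1–AS3:*

1. *For each $\tau\ge1$, the ratio of the left side of (3) to its right side is unbounded when $p=1$.*
2. *For $\tau=1$ and $p=2$, the supremum of this ratio is $49/48$.*

*Both statements remain true if the gradient moment bound is required at every point of a ball containing all the iterates.*

*Proof:* See Appendix D.

### C. Discussion

The proof rests on the maps $T_k(\mathbf x)=\mathbf x-\eta_t\nabla F_k(\mathbf x)$. With heterogeneous data, an individual $T_k$ need not fix $\mathbf w^{\rm o}$, but $\sum_k\alpha_kT_k(\mathbf w^{\rm o})=\mathbf w^{\rm o}$. Subtracting this identity before taking norms cancels the heterogeneity exactly. Inequality (8) below then does the work of [6, Lem. 1].

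It also gives the factor $(1-\eta_t\rho_c)^2$, where that lemma gives $1-\eta_t\rho_c$. This matters for the step size (2). With the weaker factor, the induction in [1, App. C] needs $(\tau-1)\nu\ge\tau^2b/\rho_c^2$. The choice $\nu=\nu_2$ does not ensure this, and for $\tau=1$ no choice does. With the squared factor, one line proves (4) for all $\tau$.

The individual tools are not new. The averaged sequence and the displacement estimate (6) come from [5], [6], and [1] applies the same estimate to the quantization error. Contractivity of a gradient step is textbook material [16]. Its uses closest to ours are the fixed-point analysis of Malinovsky *et al.* [10] and the noisy contractions of Larsson and Michelusi [13]. Local maps are also compared with their values at the optimum in [17], for one step per round, and in [18], for a method with control variates. Our contribution is to combine these tools into a direct proof of the theorem of [1], and to determine the constants with which that theorem holds. We do not claim to improve the unquantized rates of [8], [9].

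## IV. Conclusions

We derived the convergence guarantee of UVeQFed from the contraction of one gradient step, Jensen's inequality, and a second-moment computation. The argument allows arbitrary user weights, lattices and round lengths, keeps the original step size, and removes the heterogeneity gap. A scalar example shows that the two adjustments to the printed constant are unavoidable.

## Appendix

### A. Proof of Theorem 1

Fix a block $\mathbf x$. Up to a null set, $\mathcal P_0$ is a fundamental domain of the torus $\mathbb R^L/\mathcal L$, on which the map $\mathbf z\mapsto\mathbf x+\mathbf z-Q_{\mathcal L}(\mathbf x+\mathbf z)$ is translation by $\mathbf x$. This map therefore preserves the uniform distribution. The block error is its negative and $\mathcal P_0=-\mathcal P_0$, so the error has mean zero and second moment $\bar\sigma_{\mathcal L}^2$. Summing over the $M$ blocks and restoring the scale $\zeta\|\mathbf h\|$ proves the claim. ∎

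### B. Proof of Theorem 2

Let $\delta_t=\mathbb E\|\mathbf w_t-\mathbf w^{\rm o}\|^2$. Fix $t$, and write

$$N=t+\gamma,\qquad\eta=\eta_t,\qquad a=\eta\rho_c=\tau/N\le1/4,\qquad T_k(\mathbf x)=\mathbf x-\eta\nabla F_k(\mathbf x).$$

We use the standard inequality

$$\|T_k(\mathbf x)-T_k(\mathbf y)\|\le(1-a)\|\mathbf x-\mathbf y\|,\tag{5}$$

which is proved in part 3) below.

#### 1) One-step recursion

Let $s=\tau\lfloor t/\tau\rfloor$ be the start of the current round. As $\gamma\ge4\tau$, every step size in this round is at most $\eta_s\le\frac54\eta\le\sqrt2\,\eta$. By AS1 and the triangle inequality in mean square,

$$\mathbb E\Big\|\sum_{j=s}^{s+r-1}\eta_j\mathbf g_j^{(k)}\Big\|^2\le2r^2\eta^2\xi_k^2,\qquad0\le r\le\tau.\tag{6}$$

Since $\nabla F(\mathbf w^{\rm o})=\mathbf 0$, we have $\mathbf w^{\rm o}=\sum_k\alpha_kT_k(\mathbf w^{\rm o})$. Subtracting this from (1) gives

$$\mathbf w_{t+1}-\mathbf w^{\rm o}=\underbrace{\sum_k\alpha_k\big(T_k(\mathbf w_t^{(k)})-T_k(\mathbf w^{\rm o})\big)}_{\mathbf d}+\eta\sum_k\alpha_k\big(\nabla F_k(\mathbf w_t^{(k)})-\mathbf g_t^{(k)}\big)+\sum_k\alpha_k\boldsymbol\epsilon_{t+1}^{(k)}.$$

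The vector $\mathbf d$ is determined before step $t$. Reveal the $K$ sample indices of this step one at a time, and then the dithers of each user in turn. Each of the $2K$ summands after $\mathbf d$ has mean zero given everything revealed before it, by uniform sampling or by Theorem 1. Hence all cross terms vanish in expectation. A variance is at most the corresponding second moment, so AS1, Theorem 1 and (6) with $r=\tau$ yield

$$\delta_{t+1}\le\mathbb E\|\mathbf d\|^2+\eta^2(1+2q\tau^2)S_2.\tag{7}$$

Next,

$$\|\mathbf d\|^2\le(1-a)^2\sum_k\alpha_k\|\mathbf w_t^{(k)}-\mathbf w^{\rm o}\|^2\le(1-a)^2\Big(\|\mathbf w_t-\mathbf w^{\rm o}\|^2+\sum_k\alpha_k\|\mathbf w_t^{(k)}-\mathbf w_s\|^2\Big).\tag{8}$$

The first inequality is Jensen's inequality with (5). For the second, the variance $\sum_k\alpha_k\|\mathbf w_t^{(k)}-\mathbf v\|^2-\|\mathbf w_t-\mathbf v\|^2$ does not depend on $\mathbf v$; compare $\mathbf v=\mathbf w^{\rm o}$ with $\mathbf v=\mathbf w_s$.

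By (6) with $r=t-s\le\tau-1$, the last sum in (8) has expectation at most $2(\tau-1)^2\eta^2S_1$. Therefore

$$\delta_{t+1}\le(1-a)^2\delta_t+\eta^2b_0.\tag{9}$$

#### 2) Convergence bound

Put $u_t=(t+\gamma-1)\delta_t$ and $C=\tau b_0/\rho_c^2$. Multiplying (9) by $N$ and using $N(1-a)=N-\tau\le N-1$, we get

$$u_{t+1}\le(1-a)u_t+aC\le\max(u_t,C).$$

Thus $u_t\le\max(u_0,C)$ for all $t$. Averaging AS2 over $k$ at $\mathbf y=\mathbf w^{\rm o}$ gives $\mathbb EF(\mathbf w_t)-F(\mathbf w^{\rm o})\le\rho_s\delta_t/2$, and (4) follows.

#### 3) Deferred proof of (5)

Let $c=1-a$ and $\phi(\mathbf x)=\frac12\|\mathbf x\|^2-\eta F_k(\mathbf x)$, so that $\nabla\phi=T_k$. By AS2, AS3 and $\eta\rho_s\le1$,

$$0\le D(\mathbf x,\mathbf y):=\phi(\mathbf x)-\phi(\mathbf y)-(\mathbf x-\mathbf y)^TT_k(\mathbf y)\le\frac c2\|\mathbf x-\mathbf y\|^2.$$

With $\mathbf v=T_k(\mathbf x)-T_k(\mathbf y)$ and $\mathbf z=\mathbf x-\mathbf v/c$,

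$$0\le D(\mathbf z,\mathbf y)=D(\mathbf z,\mathbf x)+D(\mathbf x,\mathbf y)+(\mathbf z-\mathbf x)^T\mathbf v\le\frac c2\|\mathbf x-\mathbf y\|^2-\frac{\|\mathbf v\|^2}{2c}.$$

This is (5). ∎

### C. Proof of Corollary 1

Keep $N=t+\gamma$, and note that $\nu_2\ge\max(\tau b/\rho_c^2,\gamma\delta_0)$.

If $\tau\ge2$, then $S_2\le S_1$ implies $2b_0\le b$. Hence $b_0/(N-1)\le b/N$. Also $(\gamma-1)/(N-1)\le\gamma/N$, so (4) implies (3) with $p=2$.

If $\tau=1$, then $b_0\le b$, and (9) gives $N^2\delta_{t+1}\le(N-1)^2\delta_t+\nu_2$. Telescoping and using $\gamma\ge4$,

$$(N-1)^2\delta_t\le\Big(\frac{(\gamma-1)^2}{\gamma}+t\Big)\nu_2\le\Big(N-\frac74\Big)\nu_2\le\frac{49}{48}\,\frac{(N-1)^2}{N}\,\nu_2.$$

The last step holds because $49(N-1)^2-48N(N-\frac74)=(N-7)^2$. Multiplying by $\rho_s/(2(N-1)^2)$ gives the claim.

Finally, $\nu_2\le\nu_1$ whenever $\rho_c\ge1$. ∎

### D. Proof of Proposition 1

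#### 1) The example

Take $m=L=\zeta=1$, $\alpha_k=1/K$, and $\mathcal L=\Delta\mathbb Z$ with $0<\Delta\le1/(2\tau)$. Then $q=\Delta^2/12$ and $|\epsilon|\le\Delta|h|/2$. For $\rho,X>0$, give each user two samples with losses

$$\rho\Big(\frac{w^2}{2}\pm\int_0^wf(v)\,dv\Big),\qquad f(v)=\sqrt{\max(X^2-v^2,0)}.$$

Then $F_k(w)=\rho w^2/2$, $\rho_s=\rho_c=\rho$, $w^{\rm o}=\psi=0$ and $\gamma=4\tau$. The numbers $a_t=\rho\eta_t\le1/4$ do not depend on $\rho$, so neither do the iterates. The ratio of the two sides of (3) is $(t+\gamma)\delta_t/\nu_p$.

At each point of $I=[-X,X]$, the stochastic gradient has second moment $\rho^2X^2$ and modulus at most $\sqrt2\rho X$. By Cauchy–Schwarz, a local step from $w\in I$ ends at a point of modulus

$$|(1-a_t)w\mp a_tf(w)|\le X\sqrt{1-2a_t(1-a_t)}\le X\big(1-\tfrac34a_t\big).$$

If this step closes a round that began in $I$, then $|h|\le2\tau a_tX$, so $|\epsilon|\le a_tX/2$. Thus all iterates stay in $I$ when $w_0\in I$, and AS1 holds with $\xi_k=\rho X$.

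#### 2) The exponent

Let $K=1$ and $w_0=0$. If the sample with the minus sign is drawn throughout the first round, then $h_\tau>0$. Hence $\delta_\tau=(1+q)\mathbb Eh_\tau^2$ is positive and independent of $\rho$. On the other hand, $b$ is proportional to $\rho^2$, so $\nu_1$ is proportional to $\rho$. Letting $\rho\to0$ proves the first statement.

#### 3) The factor $49/48$

Let $\tau=1$, $w_0=R>0$ and $X^2=4KR^2$. Evaluating the terms of (7) exactly gives, with $N=t+4$,

$$N^2\delta_{t+1}=\Big((N-1)^2-\frac1K\Big)\delta_t+4(1+q)R^2.$$

Also $\nu_2=1+4(1+4q)R^2$. Let $K,R\to\infty$ and $\Delta\to0$. Three steps of the recursion give $36\delta_3/R^2\to9+3\cdot4=21$, while $\nu_2/R^2\to4$. Thus $7\delta_3/\nu_2\to49/48$. Corollary 1 supplies the matching upper bound. ∎

## References

[1] N. Shlezinger, M. Chen, Y. C. Eldar, H. V. Poor, and S. Cui, "UVeQFed: Universal vector quantization for federated learning," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:2006.03262.

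[2] H. B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," arXiv:1602.05629, 2016.

[3] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, pp. 428–436, 1992.

[4] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, pp. 1152–1159, 1996.

[5] S. U. Stich, "Local SGD converges fast and communicates little," arXiv:1805.09767, 2018.

[6] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," in *Proc. ICLR*, 2020; arXiv:1907.02189.

[7] C. H. M. Shiu and C. W. Ling, "Communication-efficient and privacy-adaptable mechanism – a federated learning scheme with convergence analysis," arXiv:2601.10701, 2026.

[8] Z. Qu, K. Lin, Z. Li, J. Zhou, and Z. Zhou, "A unified linear speedup analysis of federated averaging and Nesterov FedAvg," *J. Artif. Intell. Res.*, vol. 78, pp. 1143–1200, 2023.

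[9] A. Khaled, K. Mishchenko, and P. Richtárik, "Tighter theory for local SGD on identical and heterogeneous data," arXiv:1909.04746, 2019.

[10] G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, and P. Richtárik, "From local SGD to local fixed-point methods for federated learning," arXiv:2004.01442, 2020.

[11] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi, "Local adaptivity in federated learning: Convergence and consistency," arXiv:2106.02305, 2021.

[12] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of federated averaging and federated Richardson–Romberg," arXiv:2412.01389, 2024.

[13] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," arXiv:2503.14353, 2025.

[14] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," in *Proc. ICML*, 2018.

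[15] A. Reisizadeh, A. Mokhtari, H. Hassani, A. Jadbabaie, and R. Pedarsani, "FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization," in *Proc. AISTATS*, 2020.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004, Sec. 2.1.

[17] S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim, and M. Takáč, "Distributed fixed point methods with compressed iterates," arXiv:1912.09925, 2019.

[18] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" in *Proc. ICML*, 2022.
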